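# Learning a Sparse Disjunction via Two Rounds of Noisy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of noisy membership queries needed to learn a monotone disjunction of $k=n^{\theta+o(1)}$ out of $n$ variables when the queries are made in two rounds. This is two-stage noisy group testing. We prove a strong converse for all two-stage algorithms, in a primal and a dual form, and give a polynomial-time algorithm. The two bounds coincide under an explicit condition on the noise. The condition holds for Gaussian noise of any variance, and for responses flipped with any probability in $[0.01,1/2)$. For these noise models we obtain the exact leading constant at every $\theta\in(0,1)$. An optimal algorithm uses one pool size and spends almost its whole budget in the first round. At every flip probability, we also find exactly the sparsities at which two rounds attain channel capacity.

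## 1 Introduction

**Problem overview:** A learner must identify a uniformly random $k$-subset $S$ of $[n]$, whose elements are called *defective*. A query is a *pool* $A\subseteq[n]$. The pool is *negative* if $A\cap S=\emptyset$ and *positive* otherwise. The response is drawn from $P_0$ for a negative pool and from $P_1$ for a positive pool, independently across queries. This is exact learning of the disjunction $\bigvee_{i\in S}x_i$ from noisy membership queries. We let $n\to\infty$ with $\ln k/\ln n\to\theta\in(0,1)$, and write the number of queries as $c\,k\ln n$.

When responses are slow to obtain, queries are submitted in a few batches, or *stages*. Two-stage testing goes back to the original scheme of Dorfman [8]. Without noise its optimal constant $c$ is known [13]. With noise the published bounds are far apart. For responses flipped with probability $\rho$, Scarlett [13, Theorem 1] showed that two stages suffice whenever

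$$c>\frac{1-\theta}{C}+\frac{\theta}{\Gamma},\tag{1}$$

where $C$ is the channel capacity and $\Gamma$ is the Chernoff information. His lower bound [13, Theorem 4], proved for $|S|\in\{k-1,k\}$, is $\max\{(1-\theta)/C,\ \theta/\ln\frac{1-\rho}{\rho}\}$. It does not depend on the number of stages. At $\rho=0.11$ and $\theta=0.8$ the two bounds are $2.28$ and $0.58$.

The difficulty is that the two stages have different advantages. A first-stage pool is chosen blindly, so it rarely isolates a single defective. On the other hand, any shortfall in first-stage evidence can be noticed and repaired. A second-stage pool can be aimed at a suspect, and can search and confirm at the same time, but its errors are final. A lower bound must cover every division of the work and every posterior that a first stage can produce.

**Main contributions.** Let $D=D(P_1\|P_0)$, and let $I(q)$ be the mutual information of a query that is negative with probability $q$. Define

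$$c^*=\min_{0<q<1}\ \max\left\{\frac{1-\theta}{I(q)},\ \frac{1}{D\,q\ln(1/q)}\right\}.\tag{2}$$

Our main result, Theorem 5, is that $c^*$ is a sharp threshold under a one-variable inequality on the noise. Above $c^*$, a polynomial-time two-stage algorithm succeeds with probability tending to one. Below $c^*$, every two-stage algorithm succeeds with probability tending to zero. We verify the inequality for all Gaussian noise and all flip probabilities $\rho\in[0.01,1/2)$. In the example above the threshold is $e/D\approx1.67$.

Two further results do not need this inequality.

- At every flip probability, two stages attain the capacity bound $(1-\theta)/C$ if and only if $\theta\le 1-2C/(D\ln2)$.
- For every noise model that we consider, the optimal constant tends to $\min\{e/D,1/\Gamma\}$ as $\theta\to1$.

The second result shows that some condition on the noise is necessary: for $\rho\le0.006$ and $\theta$ near one, the threshold is smaller than $c^*$. For $\rho<0.01$, outside the capacity regime, we determine the constant only within a factor $e/2$.

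**Organization of the paper.** Earlier work is reviewed below. Section 2 develops the lower bound, and Section 3 gives the algorithm. Section 4 shows when they meet and describes the optimal pool size. All proofs are in the appendices.

**Related literature.** The monograph [1] surveys group testing, and the capacity bound appears in [2]. The noiseless one-stage problem was solved in [6]. For noisy one-stage testing, the threshold of constant and near-constant column designs was found in [5, 7]. When $k$ is linear in $n$, the one-stage and fully adaptive constants were found in [10].

The closest work is [13]. In addition to (1), it gives a three-stage algorithm for every $c>(1-\theta)/C+\theta/D$; an efficient four-stage version is in [14]. Our algorithm follows the plan of [13], namely approximate recovery followed by a search for the missed defectives. The saving comes from certifying defectives during the first stage, so that they need no retest. The certification rule is a form of Forney's decoding with erasures [9]. Its analysis uses the conditional mutual informations of [11, 15], and the final search is a variant of the method of [4].

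The converse uses several known tools:

- removal of large pools and high-degree items, as in [6];
- comparison with sets of size $k-1$, as in [13];
- the tilting bound of Shannon, Gallager and Berlekamp [16];
- the information-spectrum argument of Verdú and Han [17];
- the erasure entropy of Verdú and Weissman [18].

We write the bound as a two-constraint max–min problem over two query levels, pass to its dual, and reduce two levels to one by a minimax interchange. These steps follow Bassamboo, Deep, Juneja and Zeevi [3], who use them for grading a candidate by adaptive questions.

## 2 Lower bounds for two-stage algorithms

The learner knows $n$, $k$, $P_0$ and $P_1$. The following assumption is in force throughout.

**Assumption 2.1.** The distributions $P_0\ne P_1$ have positive densities $f_0,f_1$ with respect to a common measure. The function $\ell=\ln(f_1/f_0)$ has a finite second moment under both.

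**Definition.** A *two-stage algorithm with budget $m$* chooses $m_1\le m$ pools and sees their responses. It then chooses at most $m-m_1$ further pools, sees their responses, and outputs a set $\hat S$. It may randomize. A constant $c$ is *achievable* if algorithms with budget $c\,k\ln n$ can have $P(\hat S=S)\to1$. The infimum of the achievable constants is denoted by $c_2$.

We call the probability $q$ that a pool is negative its *level*. Put $R_q=qP_0+(1-q)P_1$ and

$$I(q)=qD(P_0\|R_q)+(1-q)D(P_1\|R_q),\qquad \eta(q)=q\ln(1/q),\qquad \eta(0)=0.$$

The function $I$ has a unique maximizer $q_C$, and $q_C\ge1/e$ (Lemma 7). The capacity is $C=I(q_C)$. The Chernoff information is

$$\Gamma=\max_{0\le s\le1}\psi(s),\qquad \psi(s)=-\ln\int f_1^sf_0^{1-s}.$$

A pool $A$ is *private* to a defective $x$ if $A\cap S=\{x\}$. Only these pools distinguish $S$ from $S\setminus\{x\}$. A first-stage pool of level $q$ is private to some defective with probability about $\eta(q)$.

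**Proposition 1.** *Suppose that two-stage algorithms with budget $c\,k\ln n$ have $\limsup P(\hat S=S)>0$. Then there are $w,q_1,q_2\in[0,1]$ and $\beta\in[0,1-\theta]$ such that*

$$c\,[wI(q_1)+(1-w)I(q_2)]\ge1-\theta,\tag{3}$$

$$c\,(1-w)I(q_2)\ge\beta,\tag{4}$$

$$c\,[wD\eta(q_1)+(1-w)\Gamma(1-q_2)]+(1-\Gamma/D)\beta\ge1.\tag{5}$$

Here $w$ is the share of the budget spent in the first stage, and $q_1,q_2$ are the average levels of the two stages. Inequality (3) counts information. Inequality (5) counts evidence: a private pool is worth $D$ in the first stage and $\Gamma$ in the second.

The variable $\beta$ measures how far the first stage leaves the defectives below even odds. Second-stage evidence closes this deficit at the better rate $D$, which explains the last term of (5). Inequality (4) limits the gain, because the second stage must also supply information equal to the deficit.

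### 2.1 Primal and dual forms of the bound

Substituting (4) into (5) assigns to a second-stage pool of level $q$ the value

$$V(q)=(1-\Gamma/D)I(q)+\Gamma(1-q).$$

**Theorem 2 (Strong converse).** *Define $\underline c$ by the primal problem*

$$\frac1{\underline c}=\max_{w,q_1,q_2\in[0,1]}\min\left\{\frac{wI(q_1)+(1-w)I(q_2)}{1-\theta},\ wD\eta(q_1)+(1-w)V(q_2)\right\}.\tag{6}$$

*If $c<\underline c$, or if $c<\theta/\max\{D/e,\Gamma\}$, then all two-stage algorithms with budget $c\,k\ln n$ have $P(\hat S=S)\to0$. The constant $\underline c$ also has the dual form*

$$\frac1{\underline c}=\min_{\lambda\in[0,1]}\max_{q\in[0,1]}\left[\lambda\frac{I(q)}{1-\theta}+(1-\lambda)\max\{D\eta(q),V(q)\}\right].\tag{7}$$

**Remark.** The same lower bounds apply to the expected number of queries of a two-stage algorithm with vanishing error. Indeed, abort such an algorithm if it would exceed $1+\varepsilon$ times its expected number of queries. By Markov's inequality, it still succeeds with probability at least $\varepsilon/(1+\varepsilon)-o(1)$.

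## 3 A two-stage algorithm attaining $c^*$

The first stage finds most defectives and certifies them from the same responses. The second stage searches for the remaining ones.

The parameters are a level $q\in(0,1)$, a first-stage constant $c_1$, a small $\varepsilon>0$, a large fixed integer $K$, and a threshold $\Lambda$. Put $p=k/n$. Fix a set $B$ of responses with $\zeta:=P_0(B)-P_1(B)>0$.

**Pool selection rule:** Divide $[n]$ into $\lfloor k/K\rfloor$ blocks whose sizes differ by at most one. In each block form $M=\lceil c_1K\ln n\rceil$ pools $A_1,\dots,A_M$. Each item of the block joins each pool independently with probability $1-q^{1/K}$.

**Acceptance rule:** A block *passes* if the fraction of its responses $Y_1,\dots,Y_M$ that lie in $B$ is at least $P_1(B)+\zeta(q+q^2)/2$. This screens out blocks with more than $2K$ defectives. For each subset $T$ of the block with $|T|\le2K$, put

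$$W(T)=p^{|T|}\prod_{a:A_a\cap T=\emptyset}f_0(Y_a)\prod_{a:A_a\cap T\ne\emptyset}f_1(Y_a).$$

An item $x$ is *accepted* if its block passes and

$$\Lambda\sum_{T\not\ni x}W(T)\le\sum_TW(T).\tag{8}$$

**Search rule:** Put $k'=\lceil\varepsilon k\rceil$. Form $\lceil C_\zeta(k'+1)\ln n\rceil$ pools, where $C_\zeta$ is a sufficiently large constant depending only on $\zeta$. Each unaccepted item joins each pool independently with probability $1/(k'+1)$. An unaccepted item $x$ is *found* if, summing over these pools,

$$\sum_{a:x\in A_a}\big(\mathbf 1\{Y_a\in B\}-P_1(B)-\zeta/6\big)<0.\tag{9}$$

> **Algorithm 1: Certify, then search**
>
> 1. First stage: query the pools of all blocks.
> 2. Apply the acceptance rule with $\Lambda=k\ln n$.
> 3. Second stage: apply the search rule to the unaccepted items.
> 4. Output the accepted items together with the found items.

**Theorem 3 (Achievability).**

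*a) For every $c>c^*$, Algorithm 1 with suitable parameters uses at most $c\,k\ln n$ queries for large $n$ and has $P(\hat S=S)\to1$. It needs polynomially many arithmetic operations and density evaluations.*

*b) Every $c>(1-\theta)/C+\theta/\Gamma$ is achieved by the variant that takes $\Lambda=\ln n$ and also retests each accepted item individually in the second stage.*

**Remark.** Part b) is the bound (1) of [13], extended to Assumption 2.1 for use in Corollary 6. The running time in both parts is $n^{O(K)}$, and our choice of $K$ grows as $c$ approaches the stated bound.

## 4 Structure of the optimal design

We first solve the single-level problem (2), and then identify when the two-level problem (6) reduces to it.

### 4.1 Solving the single-level problem

The level $q_C$ is best for finding defectives, while the level $1/e$ is best for certifying them. Put

$$\theta_0=1-\frac{C}{D\eta(q_C)},\qquad\theta_1=1-\frac{e\,I(1/e)}{D}.$$

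**Proposition 4.** *We have $0\le\theta_0\le\theta_1<1$, and there are three cases.*

- **C1)** *If $\theta\le\theta_0$, the level $q_C$ is optimal in (2), and $c^*=(1-\theta)/C$.*
- **C2)** *If $\theta\ge\theta_1$, the level $1/e$ is optimal, and $c^*=e/D$.*
- **C3)** *Otherwise the optimal level is the unique $q\in(1/e,q_C)$ with $I(q)=(1-\theta)D\eta(q)$.*

### 4.2 When the bounds meet

Represent a first-stage pool by the point $(I(q),D\eta(q))$ and a second-stage pool by $(I(q),V(q))$. The next condition ensures that every second-stage point is dominated in both coordinates by a first-stage point. It does not involve $\theta$.

**Assumption 4.1.** $V(q)\le D\,\eta(\max\{q,1/e\})$ for all $q\in[0,q_C]$.

**Theorem 5.**

*a) **[Sharp threshold]** Under Assumption 4.1, $c_2=\underline c=c^*$ for every $\theta\in(0,1)$. The optimal success probability with budget $c\,k\ln n$ tends to one for $c>c^*$ and to zero for $c<c^*$.*

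*b) **[Standard noise models]** Assumption 4.1 holds for $P_0=N(0,\sigma^2)$ and $P_1=N(1,\sigma^2)$ with any $\sigma>0$. It also holds for binary responses flipped with any probability $\rho\in[0.01,1/2)$.*

**Corollary 6.** *The following statements do not require Assumption 4.1.*

*a) For every flip probability $\rho\in(0,1/2)$, we have $(2/e)c^*\le c_2\le c^*$. Moreover, $c_2=(1-\theta)/C$ if and only if $\theta\le\theta_0=1-2C/(D\ln2)$.*

*b) For every pair $P_0,P_1$ satisfying Assumption 2.1, $c_2\to\min\{e/D,1/\Gamma\}$ as $\theta\to1$. In particular, for flip probabilities $\rho\le0.006$ we have $c_2<c^*$ when $\theta$ is close to one.*

**Numerical illustration.** For $\rho=0.11$ we have $\theta_0\approx0.387$ and $\theta_1\approx0.458$. The constants compare as follows.

| $\theta$ | Lower bound of [13] | Upper bound (1) | Exact value $c_2$ |
|---|---|---|---|
| 0.3 | 2.019 | 2.659 | 2.019 |
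| 0.5 | 1.442 | 2.509 | 1.667 |
| 0.8 | 0.577 | 2.284 | 1.667 |

At $\theta=0.8$, the three-stage bound of [13] is $1.068$. Thus three stages are strictly more powerful than two. For every $\rho\in[0.01,1/2)$, the ratio of $c_2$ to that three-stage bound tends to $e$ as $\theta\to1$.

## Appendix A: Proofs of the main results

The proofs follow the order of the statements and use Lemmas 7–10 from Appendix B. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

### Proof of Proposition 1

Pass to a subsequence along which the success probability is bounded away from zero.

**Step 1: Reduction to bounded degrees.** A first-stage pool with more than $(n/k)\ln^2n$ items is negative with probability at most $e^{-\ln^2n}$. Omit all such pools and simulate their responses from $P_1$. This changes the success probability by $o(1)$.

The remaining first-stage pools have total size $O(n\ln^3n)$. Let $G$ be the set of items that lie in more than $\ln^4n$ of them. Then $|G|=O(n/\ln n)$, so $|S\cap G|\le k/\sqrt{\ln n}$ with probability tending to one.

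Given $S\cap G$, the set $S\setminus G$ is uniform among subsets of $[n]\setminus G$ of its size. The algorithm can be simulated on this smaller problem. Answer each pool that meets $S\cap G$ by a draw from $P_1$, and delete $G$ from every other pool. By averaging, some value of $S\cap G$ of size $o(k)$, together with some value of all internal randomness, keeps the success probability bounded away from zero.

This reduction changes $n$ and $k$ by factors $1+o(1)$. After renaming, and padding with empty pools, we may assume the following:

- the algorithm is deterministic;
- its stages have exactly $m_1$ and $m_2$ pools, with $m=m_1+m_2=(c+o(1))k\ln n$;
- every item lies in at most $2\ln^4n$ first-stage pools.

Let $Y^1,Y^2$ be the responses of the two stages. We say that a statement holds *on success* if the probability that $\hat S=S$ and the statement fails tends to zero.

**Step 2: The first stage.** Let $P_\pi$ be the law of the same algorithm when the indicators $s_x=\mathbf 1\{x\in S\}$ are independent with mean $p=k/n$. Conditioning on $|S|=k$ recovers $P$. Since $P_\pi(|S|=k)=\Omega(k^{-1/2})$, every event $\mathcal E$ satisfies

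$$P(\mathcal E)\le O(\sqrt k)\,P_\pi(\mathcal E).\tag{10}$$

For $x\in S$, let $L_x$ be the sum of $\ell(Y_a)$ over the first-stage pools private to $x$, and put

$$\beta_x=\ln\frac{n-k}{k}-L_x.$$

Under $P_\pi$, this is the log-odds against $x$ being defective, given $Y^1$ and all other indicators. Let $\mu(\cdot\mid Y^1)$ be the posterior of $S$ under $P_\pi$. Define

$$X_1=\sum_{x\in S}L_x,\qquad X_2=\sum_{x\in S}\beta_x^+,\qquad X_3=-\ln\mu(S\mid Y^1).$$

By Lemma 10, Chebyshev's inequality and (10),

$$P\big(|X_i-E_\pi X_i|\le k\text{ for }i=1,2,3\big)\to1.\tag{11}$$

For a first-stage pool $A_a$, put $q^{(a)}=(1-p)^{|A_a|}$. Let $q_1$ be the average of these numbers, or zero if $m_1=0$. Under $P_\pi$, the pool contains exactly one defective with probability

$$|A_a|\,p\,(1-p)^{|A_a|-1}\le\frac{\eta(q^{(a)})}{1-p}.$$

Concavity of $\eta$ gives

$$E_\pi X_1\le\frac{m_1D\eta(q_1)}{1-p}.\tag{12}$$

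Let $H=E_\pi X_3$, the conditional entropy of $S$ given $Y^1$. The prior entropy is at least $k\ln(n/k)$. The first-stage responses are independent given $S$, so their mutual information with $S$ is at most $\sum_aI(q^{(a)})\le m_1I(q_1)$. Hence

$$H\ge k\ln(n/k)-m_1I(q_1).\tag{13}$$

We need a second bound on $H$. Apply the chain rule, condition each term on all other indicators, and keep only the contribution of $s_x=1$. This gives

$$H\ge\sum_{x=1}^nH_\pi\big(s_x\mid(s_z)_{z\ne x},Y^1\big)\ge E_\pi\sum_{x\in S}\ln(1+e^{\beta_x})\ge E_\pi X_2.\tag{14}$$

Finally, $E[e^{-L_x}\mid S]=1$ for each $x\in S$. Since $\beta_x^+\le\ln(n/k)+e^{-L_x}$, this identity and Markov's inequality give

$$E_\pi X_2\le k\ln(n/k)+k,\qquad P\Big(\max_{x\in S}\beta_x\le3\ln n\Big)\to1.\tag{15}$$

**Step 3: Information in the second stage.** Let $q_2$ be the fraction of second-stage pools that are negative, or zero if $m_2=0$. It is a function of $(S,Y^1)$. Write $F(\cdot\mid S,Y^1)$ for the conditional density of $Y^2$, and $F_q$ for the density of $R_q^{\otimes m_2}$. For each fixed $q$,

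$$P_\pi\big(\hat S=S,\ \mu(S\mid Y^1)F(Y^2\mid S,Y^1)\le e^{-k}F_q(Y^2)\big)\le e^{-k}.$$

To see this, condition on $Y^1$. The probability is then the integral of $\mu(\hat S\mid Y^1)F(y\mid\hat S,Y^1)$, with $\hat S=\hat S(Y^1,y)$, over a set on which this integrand is at most $e^{-k}F_q(y)$.

Take a union bound over the $m_2+1$ possible values of $q_2$, and apply (10). On success,

$$X_3\le k+\ln\frac{F(Y^2\mid S,Y^1)}{F_{q_2}(Y^2)}.$$

Given $(S,Y^1)$, the logarithm is a sum of independent terms with total mean $m_2I(q_2)$. Each term is at most $|\ell(Y_a)|$ in absolute value, so the variance is $O(m)$. By Chebyshev's inequality and (11), on success

$$H\le m_2I(q_2)+3k.\tag{16}$$

**Step 4: Evidence in the second stage.** For $x\in S$, let $b_x$ be the number of second-stage pools private to $x$. Let $L'_x$ be the sum of $\ell(Y_a)$ over them. Put

$$u_x=\Gamma b_x-\beta_x+(1-\Gamma/D)\beta_x^+,\qquad Z=\sum_{x\in S}\min\{1,e^{\beta_x-L'_x}\}.$$

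Lemma 9 gives $E[Z\,\mathbf 1\{\hat S=S\}]\le1$.

Let $\kappa=(\ln n)^{3/4}$, and call $x$ *weak* if $u_x<\ln k-2\kappa$. On the event in (15), every $x\in S$ has

$$u_x\ge\Gamma b_x-3\ln n.\tag{17}$$

On that event, weak items therefore have $b_x=O(\ln n)$. If there are at least $ke^{-\kappa}$ of them, Lemma 8 gives, for large $n$,

$$E[Z\mid S,Y^1]\ge ke^{-\kappa}\exp\big(-\ln k+2\kappa-O(\sqrt{\ln n})\big)\ge e^{\kappa/2}.$$

Different defectives have disjoint sets of private pools, and the second-stage pools are determined by $Y^1$. So, given $(S,Y^1)$, the summands of $Z$ are independent and lie in $[0,1]$. The conditional variance of $Z$ is thus at most its conditional mean. In the case just described, $Z\ge e^{\kappa/2}/2$ with conditional probability at least $1-4e^{-\kappa/2}$. But

$$P(\hat S=S,\ Z\ge e^{\kappa/2}/2)\le2e^{-\kappa/2}.$$

Hence, on success, fewer than $ke^{-\kappa}$ items are weak. Applying (17) to those items gives $\sum_{x\in S}u_x\ge(1-o(1))k\ln k$.

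Private pools are positive, so $\sum_xb_x\le m_2(1-q_2)$. Substituting the definitions of $u_x$ and $\beta_x$, we obtain on success

$$X_1+\Gamma m_2(1-q_2)+(1-\Gamma/D)X_2\ge(1-o(1))k\ln n.\tag{18}$$

**Step 5: Passing to the limit.** The success probability is bounded away from zero. So for each large $n$ there is an outcome on which (11), (16) and (18) all hold. Take $q_2$ from that outcome.

Pass to a subsequence along which $m_1/m$, $q_1$, $q_2$ and $E_\pi X_2/(k\ln n)$ converge. Call the limits $w,q_1,q_2,\beta$. By (15), $\beta\in[0,1-\theta]$. Inequalities (13) and (16) give (3). Inequalities (14) and (16) give (4). Finally, (11), (12) and (18) give (5). $\square$

### Proof of Theorem 2

**Primal form.** Suppose that the success probability does not tend to zero, and apply Proposition 1. By (3), the first entry of the minimum in (6) is at least $1/c$. Substituting (4) into (5), which is valid because $\Gamma\le D$, shows the same for the second entry. Hence $c\ge\underline c$.

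Also, $\eta\le1/e$ and $\beta\le1-\theta$. So (5) gives $c\max\{D/e,\Gamma\}\ge\theta$.

**Dual form.** Let $\mathcal K\subset[0,\infty)^2$ consist of the points that are coordinatewise at most the pair of entries in (6), for some $(w,q_1,q_2)$. This set is compact. It is also convex. Indeed, in a mixture of two triples, the levels within each stage can be replaced by their weighted mean, because $I$, $\eta$ and $V$ are concave.

By the minimax theorem,

$$\max_{(a,b)\in\mathcal K}\min\{a,b\}=\min_{\lambda\in[0,1]}\max_{(a,b)\in\mathcal K}\,[\lambda a+(1-\lambda)b].$$

The inner maximum is attained with $w\in\{0,1\}$, which gives (7). $\square$

### Proof of Theorem 3

Put $\gamma=\theta$ in part a) and $\gamma=0$ in part b), so that $\Lambda=n^{\gamma+o(1)}$. Choose $q$ and $c_1$ with

$$c_1I(q)>1-\theta,\qquad c_1D\eta(q)>1-\theta+\gamma.\tag{19}$$

In part a), take $q$ optimal in (2) and any $c_1>c^*$. In part b), take $q=q_C$ and any $c_1>(1-\theta)/C$. The second inequality then follows from $I\le D\eta$.

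Fix $\varepsilon$, then take $K$ large, and then let $n\to\infty$. The size $N$ of each block satisfies $pN\to K$.

**Step 1: False acceptances.** In a block with $t$ defectives, the responses are independent and lie in $B$ with probability $P_1(B)+\zeta q^{t/K}$. If $t>2K$, Hoeffding's inequality bounds the probability of passing by

$$\exp\big(-M\zeta^2(q-q^2)^2/2\big)\le n^{-2}$$

for large $K$.

At most $4K$ items of a block satisfy (8). Indeed, under the distribution proportional to $W$, each such item belongs to $T$ with probability at least $1/2$, while $|T|\le2K$.

The probability that $T$ is the defective set of the block is at most $P(T\subseteq S)\le p^{|T|}$. Condition on the pools. The expected number of false acceptances in the block, on the event that it has at most $2K$ defectives, is at most

$$\int\sum_{x\text{ accepted}}\ \sum_{T\not\ni x}W(T)\ \le\ \frac{4K}{\Lambda}\int\sum_TW(T)\ \le\ \frac{4K}{\Lambda}(1+p)^N=O(1/\Lambda).$$

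The integrals are over the responses of the block. Summing over blocks, the expected number of false acceptances is $O(k/\Lambda)+o(1)$. This is $o(1)$ in part a) and $o(k)$ in part b).

**Step 2: Most defectives are accepted.** Call a block *regular* if its defective set $U$ has size $t$ with $|t-K|\le K^{2/3}$. Condition on such a set $U$. For large $K$ we have $q^{t/K}>(q+q^2)/2$, so the block passes with probability tending to one.

Put $d=\ln(1/q)$. Classify the sets $T\not\supseteq U$ by $U_0=T\cap U$ and $v=|T\setminus U|$. There are $O(1)$ classes. Write $j=t-|U_0|\ge1$.

Condition on the responses and on the pool memberships of the items of $U$. Average the likelihood of $T$ over the memberships of the other items. The result is $\prod_ag_a(Y_a)$. Here $g_a=f_1$ if $A_a$ meets $U_0$, and otherwise $g_a$ is the density of $R=R_{\exp(-dv/K)}$.

The logarithm of the ratio of the true likelihood to $\prod_ag_a(Y_a)$ is a sum of $M$ independent, identically distributed, integrable terms. By (22), their mean is

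$$e^{-d(t-j)/K}\Big[e^{-dj/K}D(P_0\|R)+(1-e^{-dj/K})D(P_1\|R)\Big]\ \ge\ e^{-dt/K}J(dj/K),$$

where $J(z)=e^zI(e^{-z})$.

A class contains at most $N^v$ sets, each with prior factor $p^{v-j}$ relative to $U$, and $(pN)^v=O(1)$. By the law of large numbers, with probability tending to one the conditional expectation of $\sum_{T\not\supseteq U}W(T)/W(U)$ is at most

$$n^{-\min_{1\le j\le t}\phi(j)+o(1)},\qquad \phi(j)=c_1Ke^{-dt/K}J(dj/K)-j(1-\theta).$$

By Lemma 7, $\phi$ is concave, so its minimum is at $j=1$ or $j=t$. As $K\to\infty$, uniformly over regular $t$,

$$\phi(1)\to c_1D\eta(q)-(1-\theta)>\gamma,\qquad \phi(t)/K\to c_1I(q)-(1-\theta)>0,$$

by (19). Thus $\min_j\phi(j)>\gamma$ for large $K$. By Markov's inequality, $\Lambda\sum_{T\not\supseteq U}W(T)\le W(U)$ with probability tending to one. In that case every item of $U$ satisfies (8). Hence the expected number of unaccepted defectives in regular blocks is $o(k)$.

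The defective counts of any two blocks converge jointly to independent Poisson variables with mean $K$. By Chebyshev's inequality, the fraction of defectives that lie in regular blocks converges in probability to

$$K^{-1}E\big[\tau\,\mathbf 1\{|\tau-K|\le K^{2/3}\}\big],\qquad\tau\sim\mathrm{Poisson}(K).$$

This exceeds $1-\varepsilon/2$ for large $K$. So, with probability tending to one, at most $k'$ defectives remain unaccepted.

**Step 3: The search.** Condition on the first stage and on this event. A search pool containing a given non-defective is negative with probability at least $(1-1/(k'+1))^{k'}>1/3$.

View (9) as a sum over all search pools, with a zero term when $x\notin A_a$. The terms are independent, are bounded by one in absolute value, and have second moment at most $1/(k'+1)$. Their mean is $-\zeta/(6(k'+1))$ for a defective, and at least $\zeta/(6(k'+1))$ for a non-defective. By Bernstein's inequality, each item is misclassified with probability at most $n^{-2}$ when $C_\zeta$ is large. So all unaccepted items are classified correctly with probability tending to one.

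**Step 4: Conclusion.** In part a), Steps 1–3 give $P(\hat S=S)\to1$. The number of queries is $(c_1+C_\zeta\varepsilon+o(1))k\ln n$, which is at most $c\,k\ln n$ for suitable $c_1$ and $\varepsilon$. Enumerating the sets $T$ takes $n^{O(K)}$ operations.

In part b), abort if more than $(1+\varepsilon)k$ items are accepted. By Step 1 this has probability $o(1)$. Otherwise, query each accepted item alone $b=\lceil(1+\varepsilon)\ln k/\Gamma\rceil$ times. Keep it if the sum of $\ell$ over these responses is positive. The Chernoff bound gives error at most $e^{-b\Gamma}\le k^{-1-\varepsilon}$ per item, so all decisions are correct with probability tending to one. The retests add at most $((1+\varepsilon)^2\theta/\Gamma+o(1))k\ln n$ queries. $\square$

### Proof of Proposition 4

By Lemma 7, the ratio $I/(D\eta)$ is nondecreasing on $(0,1)$ and takes values in $(0,1]$. Since $q_C\ge1/e$, this gives $0\le\theta_0\le\theta_1<1$.

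Both $I$ and $\eta$ increase below $1/e$ and decrease above $q_C$. So (2) can be restricted to $[1/e,q_C]$. On this interval, the first entry of the maximum strictly decreases and the second strictly increases.

In case C1 the first entry is at least the second at $q_C$, so $q_C$ is optimal. In case C2 the second entry is at least the first at $1/e$, so $1/e$ is optimal. Otherwise the entries cross exactly once, and the crossing point is optimal. $\square$

### Proof of Theorem 5

**Part a).** Given $q$, let $q'$ be the nearest point of $[1/e,q_C]$. We claim that

$$I(q)\le I(q'),\qquad V(q)\le D\eta(q').$$

For $q\le q_C$, this follows from Assumption 4.1 and the monotonicity of $I$ on $[0,q_C]$. For $q>q_C$, use in addition $V(q)\le V(q_C)$.

Hence $V$ can be dropped from (7). The remaining expression is concave in $q$ and linear in $\lambda$. By the minimax theorem,

$$\frac1{\underline c}=\max_q\min\left\{\frac{I(q)}{1-\theta},\ D\eta(q)\right\}=\frac1{c^*}.$$

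Theorems 2 and 3 complete the proof.

**Part b).** In both models $q_C=1/2$ by symmetry. Put $r=\Gamma/D$. We first show that

$$\tfrac14\le r\le\tfrac12,\qquad I(q)/D\le\min\{q(1-q),\ \tfrac12-r\}.\tag{20}$$

For Gaussian noise, $D=1/(2\sigma^2)$ and $r=1/4$. Taking $R=N(1-q,\sigma^2)$ in (22) gives $I(q)\le q(1-q)D$. This proves (20).

For flip probability $\rho\in(0,1/2)$, put $\delta=1-2\rho$ and $z=1-2q$. Let $h$ be the binary entropy in nats. Then

$$D=\delta\ln\frac{1+\delta}{1-\delta}=\sum_{j\ge1}\frac{2\delta^{2j}}{2j-1},\qquad\Gamma=-\tfrac12\ln(1-\delta^2)=\sum_{j\ge1}\frac{\delta^{2j}}{2j},$$

$$I(q)=h(\rho+q\delta)-h(\rho)=\sum_{j\ge1}\frac{\delta^{2j}(1-z^{2j})}{2j(2j-1)}.$$

Let $j$ be random, with probabilities proportional to the terms of the series for $D$. Then

$$r=E\Big[\frac12-\frac1{4j}\Big],\qquad\frac{I(q)}D=E\Big[\frac{1-z^{2j}}{4j}\Big].$$

The quantity $(1-z^{2j})/(4j)$ is nonincreasing in $j$, equals $q(1-q)$ at $j=1$, and is at most $1/(4j)$. This proves (20). The law of $j$ increases with $\delta$ in likelihood-ratio order. It follows that $r$ is nonincreasing in $\rho$, and that $I(q)/D$ is nondecreasing in $\rho$.

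*The range $1/e\le q\le1/2$.* By (20),

$$V(q)/D\le(1-r)(\tfrac12-r)+r(1-1/e).$$

The right side is convex in $r$. At $r=1/4$ and at $r=1/2$ it is below $0.346$. Therefore

$$V(q)<0.346\,D<\tfrac{\ln2}{2}D\le D\eta(q).\tag{21}$$

This holds for Gaussian noise and for every $\rho\in(0,1/2)$.

*The range $0\le q\le1/e$.* We must show that $V(q)/D\le1/e$. By (20),

$$\frac{V(q)}D\le(1-q)\big(1-(1-r)(1-q)\big)\le\frac1{4(1-r)}.$$

This suffices when $r\le1-e/4=0.3204\ldots$. It covers Gaussian noise. It also covers all $\rho\ge0.05$, since $r<0.314$ at $\rho=0.05$.

Now let $\rho\in[\rho_1,\rho_2]$, and let $\bar r<1$ be an upper bound on the value of $r$ at $\rho_1$. The expression

$$V(q)/D=(1-r)\,I(q)/D+r(1-q)$$

is nondecreasing in $I(q)/D$. It is also nondecreasing in $r$, because $I(q)\le(1-q)D$. So we may replace $r$ by $\bar r$, and $I(q)/D$ by its value at $\rho_2$.

Write $D_2$ for the value of $D$ at $\rho_2$, and put

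$$a=\frac{1-\bar r}{D_2},\qquad b=\frac{\bar r}{1-2\rho_2},\qquad y=\rho_2+q(1-2\rho_2).$$

Using $\max_y[h(y)-ty]=\ln(1+e^{-t})$, we obtain

$$\frac{V(q)}D\le a[h(y)-h(\rho_2)]+b(1-\rho_2-y)\le a\big[\ln(1+e^{-b/a})-h(\rho_2)\big]+b(1-\rho_2).$$

Two evaluations of the last expression cover the remaining flip probabilities.

| $[\rho_1,\rho_2]$ | $\bar r$ | $a$ (rounded) | $b$ (rounded) | Upper bound on $V/D$ |
|---|---|---|---|---|
| $[0.01,\ 0.015]$ | 0.3586 | 0.15802 | 0.36969 | 0.3665 |
| $[0.015,\ 0.05]$ | 0.3485 | 0.24585 | 0.38722 | 0.3654 |

Both bounds are below $1/e=0.3678\ldots$. $\square$

### Proof of Corollary 6

**Part a).** The preceding proof shows, for every $\rho$, that $V(q)\le D/(4(1-r))\le D/2$. Together with (21), this gives $V(q)\le(e/2)D\eta(q')$, with $q'$ as in the proof of Theorem 5a). The argument given there now yields $1/\underline c\le(e/2)/c^*$. Theorems 2 and 3 then give $(2/e)c^*\le c_2\le c^*$.

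From (6), we always have $\underline c\ge(1-\theta)/C$. If $\theta\le\theta_0$, case C1 gives $c_2=(1-\theta)/C$.

Let $\theta>\theta_0$, and suppose that $\underline c=(1-\theta)/C$. At a maximizer of (6), every level with positive weight must then equal $1/2$, the unique maximizer of $I$. By (21), the second entry of the minimum is at most $D\eta(1/2)<C/(1-\theta)$. This is a contradiction. Hence $c_2\ge\underline c>(1-\theta)/C$.

**Part b).** For $\theta\ge\theta_1$, Theorems 2 and 3 and case C2 give

$$\theta\min\Big\{\frac eD,\frac1\Gamma\Big\}\le c_2\le\min\Big\{\frac eD,\ \frac{1-\theta}C+\frac\theta\Gamma\Big\}.$$

Let $\theta\to1$. For the last assertion, $\Gamma/D>0.369>1/e$ at $\rho=0.006$, and $\Gamma/D$ is nonincreasing in $\rho$. $\square$

## Appendix B: Supporting lemmas

**Lemma 7.**

*(i) The function $I$ is continuous and strictly concave on $[0,1]$, and $I(q)\le(1-q)D$.*

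*(ii) The function $J(z)=e^zI(e^{-z})$ is concave on $[0,\infty)$, with $J(0)=0$ and $J(z)/z\to D$ as $z\downarrow0$. Consequently $I/\eta$ is nondecreasing on $(0,1)$, $I\le D\eta$, and $q_C\ge1/e$.*

*(iii) We have $\psi(s)\le(1-s)D$ on $[0,1]$, and $0<\Gamma\le D$.*

**Proof.** (i) For every distribution $R$,

$$qD(P_0\|R)+(1-q)D(P_1\|R)=I(q)+D(R_q\|R).\tag{22}$$

So $I$ is a minimum of affine functions, and the function given by $R=R_q$ touches $I$ only at $q$. This proves strict concavity. The choice $R=P_0$ gives the bound.

The logarithm of the density ratio of $P_i$ to $R_q$ is at most $|\ell|$ in absolute value. By dominated convergence, $D(P_i\|R_q)$ is continuous in $q$, and hence so is $I$.

(ii) The slope of the touching affine function is continuous in $q$. Therefore $I'(q)=D(P_0\|R_q)-D(P_1\|R_q)$. With $q=e^{-z}$,

$$J'(z)=\frac{I(q)}q-I'(q)=\frac{D(P_1\|R_q)}q.$$

The numerator is convex in $q$ and vanishes at $q=0$. So the ratio is nondecreasing in $q$, and it equals $D$ at $q=1$. This proves the claims about $J$.

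Now $I(q)/\eta(q)=J(z)/z$ is nondecreasing in $q$ and at most $D$. On $(0,1/e]$, the function $I=\eta\cdot(I/\eta)$ is a product of positive nondecreasing functions. Hence $q_C\ge1/e$.

(iii) Jensen's inequality gives $e^{-\psi(s)}=E_{P_1}e^{-(1-s)\ell}\ge e^{-(1-s)D}$. Also $\psi(1/2)>0$, since $P_0\ne P_1$. $\square$

**Lemma 8.** *There is a constant $\nu$, depending only on $P_0$ and $P_1$, with the following property. Let $L$ be a sum of $b\ge0$ independent copies of $\ell(Y)$ with $Y\sim P_1$. For every real $\beta$,*

$$E\min\{1,e^{\beta-L}\}\ge\exp(-u^+-\nu\sqrt b),\qquad u=\Gamma b-\beta+(1-\Gamma/D)\beta^+.$$

**Proof.** Let $E_s$ denote expectation when the $b$ responses are independent with density $e^{\psi(s)}f_1^sf_0^{1-s}$. This density is at most $e^\Gamma(f_0+f_1)$. So the variance of $L$ under $E_s$ is at most $\nu^2b$, for a constant $\nu$ independent of $s$.

Put $X=L-\beta$ and $g(s)=b\psi(s)-(1-s)\beta$. A change of measure and Jensen's inequality give

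$$E\min\{1,e^{-X}\}=e^{-g(s)}E_s\,e^{-sX^+-(1-s)X^-}\ge\exp\big(-g(s)-E_s[sX^++(1-s)X^-]\big).$$

Choose $s$ to maximize $g$ on $[0,1]$, and note that $g'(s)=-E_sX$. If $s$ is interior, then $E_sX=0$. If $s=0$, then $E_sX\ge0$. If $s=1$, then $E_sX\le0$. In all three cases,

$$E_s[sX^++(1-s)X^-]\le E_s|X-E_sX|\le\nu\sqrt b.$$

It remains to show that $g(s)\le u^+$. If $\beta\le0$, then $g(s)\le\Gamma b-\beta=u$. If $\beta>0$, then Lemma 7(iii) and $0\le\psi\le\Gamma$ give

$$g(s)\le\psi(s)(b-\beta/D)\le\Gamma(b-\beta/D)^+=u^+.\qquad\square$$

**Lemma 9.** *In the notation of the proof of Proposition 1,*

$$E\Big[\mathbf 1\{\hat S=S\}\sum_{x\in S}e^{-L_x-L'_x}\Big]\le\frac k{n-k+1}.$$

**Proof.** For any $T\subseteq[n]$, let $f_T(y)$ be the density of the full response sequence when the algorithm runs with defective set $T$. The sequence $y$ determines all pools. Removing $x$ from $S$ changes the status of exactly its private pools, so $e^{-L_x-L'_x}=f_{S\setminus\{x\}}(y)/f_S(y)$. The expectation therefore equals

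$$\binom nk^{-1}\int\mathbf 1\{|\hat S(y)|=k\}\sum_{x\in\hat S(y)}f_{\hat S(y)\setminus\{x\}}(y)\,dy.$$

For each $y$, the sets in the sum are distinct and have size $k-1$. So the integral is at most $\sum_{|T|=k-1}\int f_T=\binom n{k-1}$. $\square$

**Lemma 10.** *After Step 1 of the proof of Proposition 1, each of $X_1,X_2,X_3$ has variance $O(k\ln^8n)$ under $P_\pi$.*

**Proof.** For each first-stage pool, draw an independent pair $(Y_{a,0},Y_{a,1})\sim P_0\otimes P_1$. Use the first coordinate as the response if the pool is negative, and the second otherwise. Put $\xi_a=|\ell(Y_{a,0})|+|\ell(Y_{a,1})|$, so that $E\xi_a^2=O(1)$.

Each $X_i$ is a function of these pairs and of the independent indicators $s_x$. Writing $\pi(T)=P_\pi(S=T)$, we have

$$X_3=-\ln\pi(S)-\sum_{a:A_a\cap S\ne\emptyset}\ell(Y_a)+\ln\sum_T\pi(T)\exp\Big(\sum_{a:A_a\cap T\ne\emptyset}\ell(Y_a)\Big).$$

Changing one value $\ell(Y_a)$ changes the last term by at most the same amount. Also, each pool is private to at most one item. Hence, for $i=1,2,3$:

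- Resampling the pair of pool $a$ changes $X_i$ by at most $2(\xi_a+\xi'_a)$, where $\xi'_a$ belongs to the new pair.
- Flipping $s_x$ changes $X_i$ by at most $\ln n+2\sum_{a:x\in A_a}\xi_a$.

Resampling $s_x$ flips it with probability at most $2p$, independently of the pairs. The sum over $a$ has at most $2\ln^4n$ terms.

The Efron–Stein inequality [12] bounds the variance of a function of independent variables by half the sum of its mean squared changes under resampling of one variable. It gives

$$\operatorname{Var}_\pi X_i=O(m)+O(np\ln^8n)=O(k\ln^8n).\qquad\square$$
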